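\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ort}[1]{\widehat{#1}}
\newcommand{\diag}{\operatorname{diag}}

\title{Muon learns strong and weak orthogonal tensor features\\ at the same pace in wide networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In matrix factorization, Muon learns all modes of the target at the same rate. We prove that this persists in a nonlinear problem whose features gradient descent learns one after another. The lowest-order component of the target is a tensor $\sum_{i\le r}a_iu_i^{\otimes k}$, with orthonormal features $u_i$, positive strengths $a_i$ and even order $k\ge4$. For small Gaussian initialization and a width that is a large enough polynomial in $r$, we obtain three results.
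\begin{enumerate}
\item During alignment, each feature follows its own recursion, up to an inverse-polynomial error. The recursion does not involve the strengths. It moves the feature into a single neuron, the one that overlapped it most at initialization.
\item A two-layer network with a suitable smooth activation (such as GELU) and a small frozen readout finds all features to accuracy $\eps$ in $O(\log(r/\eps))$ steps, whatever the input dimension and the condition number. This holds for Muon with weight decay, any fixed momentum, Newton--Schulz orthogonalization and polynomially large minibatches.
\item In tensor factorization, if the target has full rank or the dimension is at least the width, plain Muon with a spiked schedule comes within $\eps$ of an exact solution in $O(\log(r/\eps))$ steps. That solution has only $r$ nonzero neurons.
\end{enumerate}
The gain is in the number of steps. We claim no gain in sample complexity.
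\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.45\textwidth}p{0.45\textwidth}}
\toprule
\multicolumn{1}{c}{\textbf{Gradient descent}}&\multicolumn{1}{c}{\textbf{Muon}}\\
\midrule
\textbf{Neurons choose features.} During alignment, neuron $j$ favors the feature $i$ with the largest initial $a_i|u_i^\top w_j|^{k-2}$.
&\textbf{Features choose neurons.} Feature $i$ moves into the neuron $j$ with the largest initial $|u_i^\top w_j|$ (Theorem~\ref{thm:main}).\\
\midrule
\textbf{Weak features are crowded out.} Alignment alone can require exponential width (Proposition~\ref{prop:gd}).
&\textbf{Strengths drop out.} One polynomial width serves all positive strengths (Theorem~\ref{thm:main}).\\
\midrule
\textbf{A staircase.} Under online SGD, feature $i$ appears at a time of order $1/a_i$ (Ren et al., 2025).
&\textbf{Logarithmically many steps.} With large batches, the count does not depend on the strengths (Theorems~\ref{thm:net} and~\ref{thm:tensor}).\\
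\bottomrule
\end{tabular}
\caption{Learning orthogonal features of even order $k\ge4$ from small initialization.}
\end{table}

Muon (Jordan et al., 2024) moves a weight matrix along its orthogonalized gradient. With momentum $\mu\in[0,1)$ and decoupled weight decay, a step is
\begin{equation}\label{eq:muon}
M_t=\mu M_{t-1}-\nabla\mathcal L(W_{t-1}),\qquad W_t=(1-\eta)W_{t-1}+\alpha\eta\,\ort{M_t},\qquad M_0=0.
\end{equation}
The hat sets all singular values to one. Weight decay holds the weights at scale $\alpha$, and $\eta\in(0,1]$ is the learning rate relative to that scale.

Rhee, Simon and Karkada (2026) describe how Muon, without momentum or weight decay, solves matrix factorization. The weights first align with the target. All modes then grow at the same rate, so the loss staircase of gradient descent disappears. They also show how a \emph{spike}, a step much larger than the current weights, can finish alignment almost at once.

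This picture relies on linearity. In matrix factorization the hidden layer can be rotated freely, and the modes to be learned are singular vectors, on which orthogonalization acts directly. In a nonlinear network, individual neurons must find individual features. Does Muon still learn weak features as quickly as strong ones?

We answer this in a standard model of staircase learning, a sum of orthogonal high-order features. In a wide network the dynamics have two phases.
\begin{enumerate}
\item[(1)] During alignment, orthogonalization normalizes the gradient separately for each \emph{feature}, although the optimizer does not know the features. This cancels the strengths. The neurons then compete for each feature, and one of them wins in logarithmically many steps (Section~\ref{sec:align}).
\item[(2)] In tensor factorization, the aligned problem splits into scalar problems, and repeatedly halving the learning rate solves all of them together (Section~\ref{sec:after}).
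\end{enumerate}
Section~\ref{sec:spike} joins the two phases with a schedule of repeated spikes.

\subsection{Setup and notation}

We write $A^i$ for row $i$ of a matrix, $A^{\circ q}$ for its entrywise power, $|A|_{\max}$ for its largest absolute entry, $\|A\|_*$ for its nuclear norm and $s_{\min}(A)$ for its smallest singular value. If $A$ is rank deficient, $\ort A$ is any full-rank polar factor. Vector norms $\|\cdot\|_p$ always have $p\in\{2,3,\dots\}\cup\{\infty\}$, and $\|\cdot\|=\|\cdot\|_2$.

Fix an even $k\ge4$ and put $q=k-1$. The features are the orthonormal columns $u_1,\dots,u_r$ of $U\in\R^{n\times r}$. Their strengths are $D=\diag(a_1,\dots,a_r)$, with $a_i>0$. The neurons are the columns $w_1,\dots,w_m$ of $W\in\R^{n\times m}$. The entries of $W_0$ are independent $\mathcal N(0,\alpha^2/\max(n,m))$, so
\[
X_0:=U^\top W_0/\alpha=\theta G/\sqrt m,
\]
where $G\in\R^{r\times m}$ is standard Gaussian and $\theta\in(0,1]$. The \emph{winner} of feature $i$ is $j_i=\arg\max_j|G_{ij}|$, and $s_i$ is the sign of $G_{ij_i}$.

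For the problems below, the negative gradient at small weights is nearly proportional to $UD(U^\top W)^{\circ q}$. The rescaled overlaps $X_t=U^\top W_t/\alpha$ therefore obey the \emph{alignment recursion}
\begin{equation}\label{eq:align}
B_t=\mu B_{t-1}+X_{t-1}^{\circ q},\qquad X_t=(1-\eta)X_{t-1}+\eta\big(\ort{DB_t}+N_t\big),\qquad B_0=0,
\end{equation}
where $N_t$ collects all errors. We compare each row with the \emph{single-feature recursion}
\begin{equation}\label{eq:single}
b_t=\mu b_{t-1}+x_{t-1}^{\circ q},\qquad y_t=b_t/\|b_t\|,\qquad x_t=(1-\eta)x_{t-1}+\eta y_t,\qquad b_0=0,
\end{equation}
in which no strength appears. Its solution from $x_0=X_0^i$ is written $x^i_t,b^i_t,y^i_t$. We set $y_0=x_0/\|x_0\|$.

Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $k,\eta,\mu$, and on the activation when there is one. Throughout, $\eps,\delta\in(0,1/2)$.

\subsection{Main results}

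\begin{theorem}[Features decouple]\label{thm:main}
There is $C=C(k,\eta,\mu)$ such that the following holds for $m\ge(2r/\delta)^C$, with probability at least $1-\delta$ over $G$. The winners are distinct. For every positive diagonal $D$, every sequence with $\|N_t\|_F\le\nu\le m^{-C}$, every $i$ and every $t\ge1$:
\begin{enumerate}
\item[(a)] $\|X_t^i-x_t^i\|\le m^{-1/C}$;
\item[(b)] $\|X_t^i-s_ie_{j_i}\|\le m^C(e^{-t/C}+\nu)$;
\item[(c)] if $\eta=1$, $\mu=0$ and $t\ge C\log m+l$ for an integer $l\ge0$, then $\|X_t^i-s_ie_{j_i}\|\le2^{-2^l}+2\nu$;
\item[(d)] $s_{\min}(B_t)\ge(\theta/m)^q$.
\end{enumerate}
\end{theorem}

By (a), the whole trajectory of overlaps is almost the same for equal strengths, for a power law, and for strengths that differ by any number of orders of magnitude.

\paragraph{Two-layer networks.}
Let the input be $\xi\sim\mathcal N(0,I_n)$. Assume that the target $f^*$ has $\E f^*(\xi)^4\le1$, is orthogonal to all polynomials of degree below $k$, and satisfies
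\begin{equation}\label{eq:target}
\E\big[f^*(\xi)(w^\top\xi)^k\big]=\sum_ia_i(u_i^\top w)^k\qquad\text{for all }w.
\end{equation}
Its higher-order components are arbitrary. An example is the additive model $\sum_ih_i(u_i^\top\xi)$, where the first nonzero Hermite coefficient of each $h_i$ has degree $k$ and is positive.

The network is $f_W(\xi)=v\sum_j\sigma(w_j^\top\xi)$. We assume that $\sigma$ has $k+1$ continuous derivatives of polynomial growth and that $\sigma^{(k)}(0)\ne0$. GELU, SiLU and softplus qualify for every even $k$. The readout is frozen at $v=\alpha^k\operatorname{sign}\sigma^{(k)}(0)$. We run \eqref{eq:muon} on the squared loss, with a fresh minibatch at each step.

\begin{theorem}[All features in logarithmically many steps]\label{thm:net}
There is $C=C(k,\eta,\mu,\sigma)$ with the following property. Let $P=nm/(\eps\min(1,a_1,\dots,a_r))$, and take
\[
m\ge(2r/\delta)^C,\qquad \alpha=P^{-C},\qquad\text{batch size}\ge\alpha^{-2k}.
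\]
Orthogonalize exactly, or by at least $3\log(1/\alpha)$ cubic Newton--Schulz iterations. With probability at least $1-\delta$, after $T=\lceil C\log(m/\eps)\rceil$ steps,
\[
\|w_{j_i}/\alpha-s_iu_i\|\le\eps\quad\text{for all }i,\qquad \sum_{j\notin\{j_1,\dots,j_r\}}\|U^\top w_j/\alpha\|^2\le\eps^2 .
\]
\end{theorem}

\paragraph{Tensor factorization.}
For strengths $a_i\le1$, consider
\begin{equation}\label{eq:tensor}
\mathcal L(W)=\frac1{2k}\Big\|\sum_ia_iu_i^{\otimes k}-\sum_jw_j^{\otimes k}\Big\|_F^2,\qquad
-\nabla\mathcal L=UD(U^\top W)^{\circ q}-W(W^\top W)^{\circ q}.
\end{equation}
\emph{Plain Muon} is $W_t=W_{t-1}-\eta_t\ort{\nabla\mathcal L(W_{t-1})}$. Let $W^*$ be the exact solution whose column $j_i$ is $s_ia_i^{1/k}u_i$ and whose other columns vanish.

\begin{theorem}[Spikes, then halving]\label{thm:tensor}
There is $C=C(k)$ with the following property. Let $m\ge(2r/\delta)^C$, and suppose $n=r$ or $n\ge m$. Put $S=\lceil C\log(m/\eps)\rceil$ and $K=\lceil\log_2(3\sqrt m/\eps)\rceil$. Draw $\gamma$ uniformly from $[1,2]$ and run plain Muon with
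\[
\eta_t=\gamma\,\alpha^{1-t/S}\quad(1\le t\le S),\qquad \eta_{S+l}=\gamma\,2^{-l}\quad(1\le l\le K).
\]
If $\alpha$ is small enough, depending on $k,n,m,\eps$ and $\min_ia_i$, then $\|W_{S+K}-W^*\|_F\le\eps$ with probability at least $1-\delta$.
\end{theorem}

\section{Related Work}

\paragraph{Muon in matrix problems.}
Ma et al.\ (2026) prove convergence rates free of the condition number for symmetric matrix factorization, and Kang et al.\ (2026) prove uniform spectral growth for a smoothed flow. Section~\ref{sec:after} adapts the scalar annealing argument of Ma et al.\ and Rhee et al., including the random prefactor of Ma et al. The spike comes from Rhee et al. Advantages of Muon on rare items are known for associative memories (Li et al., 2026; Kim et al., 2026). For wide ReLU networks, Roy and Chakraborty (2026) bound the training loss. Our contribution is the analysis of alignment when neurons must specialize.

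\paragraph{Gradient descent on orthogonal features.}
Gradient methods learn these targets incrementally (Ge et al., 2021; Zhou et al., 2026). Ren et al.\ (2025) give sharp times for online SGD with an even activation of information exponent $k>2$ and positive strengths. Up to logarithms, feature $i$ appears when the learning rate times the step count reaches $n^{k/2-1}/a_i$. This produces a power-law learning curve for power-law strengths. Their width is nearly linear in $r$ and their batch size is one, both far smaller than ours. They also point out that the layer-wise analysis of Oko et al.\ (2024) needs width exponential in the condition number. Theorem~\ref{thm:net} also trains only the first layer, and its width and step count do not depend on the condition number.

\paragraph{Orthogonalized power iterations.}
For $\eta=1$ and $\mu=0$, recursion \eqref{eq:single} is the tensor power method (Anandkumar et al., 2014), here run across neurons. If also $k=4$, $m=r$ and $D=I$, then \eqref{eq:align} is the iteration behind symmetric FastICA (Hyv\"arinen, 1999) and the MSP algorithm of Zhai et al.\ (2020), who prove its local convergence. Jin (2026) shows that its objective has no spurious local maxima, which does not bound the time from a random start. Sharan and Valiant (2017) and Wang and Lu (2017) analyze tensor algorithms that orthogonalize by QR decomposition.

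Lemma~\ref{lem:rows} is an entrywise relative of the perturbation bounds of R.-C.~Li (1997). Section~\ref{sec:dense} compares the network with its infinite-width limit, as in mean-field analyses (Mei et al., 2018).

\section{Learning dynamics after alignment}\label{sec:after}

We start with a standard stability property of the polar factor.

\begin{lemma}\label{lem:polar}
If $M$ has full rank and $\|O\|_{\rm op}\le1$, then
$\|M\|_*-\langle M,O\rangle\ge\frac12s_{\min}(M)\|O-\ort M\|_F^2$. Hence $\|\ort{M'}-\ort M\|_F\le2\|M'-M\|_F/s_{\min}(M)$ for every $M'$.
\end{lemma}

\begin{proof}
Transpose if necessary so that $M=\sum_l\lambda_lp_lv_l^\top$ is an SVD in which the $p_l$ form a basis. Then
$\|O-\ort M\|_F^2=\sum_l\|O^\top p_l-v_l\|^2\le2\sum_l(1-p_l^\top Ov_l)$, and every term is nonnegative. This gives the first claim. For the second, take $O=\ort{M'}$ and use $\langle M,\ort M-\ort{M'}\rangle\le\langle M-M',\ort M-\ort{M'}\rangle$.
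\end{proof}

Call $O\in\R^{n\times m}$ \emph{aligned} if it has $\min(n,m)$ orthonormal columns, its other columns vanish, and column $j_i$ is $s_iu_i$ for each $i$. Put $z_{j_i}^*=a_i^{1/k}$, and $z_j^*=0$ for the other $j$. At $W=O\diag(z)$,
\[
-\nabla\mathcal L=O\diag\big(((z_j^*)^k-z_j^k)z_j^q\big).
\]
As long as $z_j>0$ and $z_j\ne z_j^*$, plain Muon therefore acts by $z_j\mapsto z_j+\eta_t\operatorname{sign}(z_j^*-z_j)$. All features move at the same speed, as in matrix factorization.

\begin{proposition}\label{prop:anneal}
Let $\gamma$ be uniform on $[1,2]$. With probability at least $1-r/m$ the following holds, for a constant $C'=C'(k)$. If $O$ is aligned and $\|W-\gamma O\|_F\le e^{-C'K(K+\log m)}$, then $K$ steps from $W$ with rates $\gamma/2,\dots,\gamma/2^K$ end within $3\sqrt m\,2^{-K}$ of $W^*$.
\end{proposition}

\begin{proof}
First start exactly at $\gamma O$. By induction, $|z_j-z_j^*|\le\gamma2^{-l}$ after $l$ steps, so this trajectory ends within $2\sqrt m\,2^{-K}$ of $W^*$. Each $z_j$ is always of the form $h\gamma2^{-K}$ with an integer $1\le h<2^{K+1}$. A union bound over $h$ and $i$ shows that, except with probability $r/m$, all such numbers are at distance at least $4^{-K-1}/m$ from every $z_j^*$. The gradients along the trajectory then have full rank, with $s_{\min}\ge4^{-K-1}2^{-2qK}/m$.

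On $\{\|W\|_{\rm op}\le5\}$ the gradient \eqref{eq:tensor} is Lipschitz in Frobenius norm, with a constant that depends only on $k$. By Lemma~\ref{lem:polar}, each step multiplies the distance to the exact trajectory by at most $e^{O(K+\log m)}$. For large $C'$ this distance stays below $2^{-K}$.
\end{proof}

\section{Why all features align together}\label{sec:align}

\subsection{Orthogonalization cancels the strengths}

For comparison, we record the familiar reason why alignment under gradient descent misses weak features (cf.\ Ren et al., 2025).

\begin{proposition}\label{prop:gd}
In \eqref{eq:align}, replace $\ort{DB_t}+N_t$ by $DB_t\Lambda_t$, where the nonnegative diagonal matrices $\Lambda_t$ are arbitrary learning rates for each step and neuron. Let $r\ge2$, $a_1=\dots=a_{r-1}=1$ and $a_r=r^{-(k-2)/2}$. Except with probability $m(2e^{-r/2}+0.7^{r-1})$, every neuron satisfies $\max_{i<r}|(X_t)_{ij}|\ge|(X_t)_{rj}|/\sqrt r$ at all times.
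\end{proposition}

\begin{proof}
Within a column, the numbers $a_i^{1/(k-2)}|(X_t)_{ij}|$ obey the same monotone recursion, so their order is preserved. The inequality holds at $t=0$ unless $|G_{rj}|>\sqrt r$ or $\max_{i<r}|G_{ij}|<1$.
\end{proof}

So at subexponential width, with high probability, no neuron converges in direction to $u_r$. Muon avoids this because of the next lemma, whose bound does not involve $D$.

\begin{lemma}\label{lem:rows}
Let $Y\in\R^{r\times m}$ and $\chi=|YY^\top-I|_{\max}\le1/(8r)$. For every positive diagonal $D$, we have $\ort{DY}=(I+E)Y$ with $|E|_{\max}\le2\chi$.
\end{lemma}

\begin{proof}
Let $\Gamma=YY^\top$ and $I+E=(D\Gamma D)^{-1/2}D$. The case $\chi=0$ is immediate. Since $ED^{-1}$ is symmetric, $E_{il}$ and $E_{li}$ have the same sign, so $|E|_{\max}\le|E+E^\top|_{\max}$. Also $(I+E)^\top(I+E)=\Gamma^{-1}$. Using the Neumann series for $\Gamma^{-1}$,
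\[
|E|_{\max}\le|\Gamma^{-1}-I|_{\max}+|E^\top E|_{\max}\le\tfrac87\chi+r|E|_{\max}^2 .
\]
This excludes $|E|_{\max}=2\chi$. The same inequality holds along the segment from $I$ to $\Gamma$, on which $E$ is continuous and starts at zero.
\end{proof}

Thus Muon normalizes each row separately while the rows of $B_t$ are nearly orthogonal. The difficulty is to keep them so. The rows pass from dense to one-sparse under a map that amplifies errors, and an error in one row feeds into all the others.

\subsection{The dynamics of a single feature}

For $\eta=1$ and $\mu=0$, recursion \eqref{eq:single} gives $x_t\propto x_0^{\circ q^t}$. The next lemma shows that the general case behaves similarly. Assume that $\|x_0\|\le2$ and that $x_0$ has a unique largest entry in absolute value, at $j_*$ and with sign $s$. Put
\[
\rho_{t,j}=|x_{t,j}|/\|x_t\|_\infty,\qquad \tau=1-\max_{j\ne j_*}\rho_{0,j}.
\]

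\begin{lemma}\label{lem:single}
The norms $\|y_t\|_p$ are nondecreasing in $t$, the ratios $\rho_{t,j}$ are nonincreasing, and $\|x_t\|_p\le2\|y_t\|_p$. For $t\ge1$:
\begin{enumerate}
\item[(i)] $\|x_t\|_p\asymp\|y_t\|_p$ and $\|b_{t+1}\|_p\asymp\|y_t\|_{pq}^q$, uniformly in $p$.
\item[(ii)] If at most $J$ indices have $\rho_{t,j}>\vartheta$, where $0<\vartheta<1$, then $\|y_{t+1}\|_\infty\ge c\min(J^{-1/2},\|y_t\|_\infty/\vartheta)$.
\item[(iii)] Both $x_{t+l}$ and $y_{t+l}$ are within $Ce^{-cl}/(\tau\|y_t\|_\infty)$ of $se_{j_*}$, for all $l\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each vector in \eqref{eq:single} is obtained by applying an odd polynomial with nonnegative coefficients to the entries of $x_0$. For two such polynomials, write $f\prec h$ if $h/f$ is nondecreasing on $(0,\infty)$. We always have $f\prec f^q$. If $f\prec h$, then $f^q\prec h^q$, and every nonzero nonnegative combination of $f$ and $h$ lies between them. Starting from $x_0\prec b_1=x_0^{\circ q}$, induction gives
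\[
x_{t-1}\prec x_t\prec b_t\prec b_{t+1}\prec x_t^{\circ q}\qquad(t\ge1).
\]
Hence $\rho_{t,j}$ is nonincreasing. Sort the coordinates by decreasing $|x_{0,j}|$. Then $y_{t+1,j}^2-y_{t,j}^2$ sums to zero and changes sign at most once, from positive to negative. So $y_{t+1}^{\circ2}$ majorizes $y_t^{\circ2}$, and $\|y_t\|_p$ is nondecreasing.

(i) The vector $x_t$ is a convex combination of $x_0,y_1,\dots,y_t$, which share a sign pattern. This gives $\|x_t\|_p\le2\|y_t\|_p$, and $\|x_t\|_p\ge\eta\|y_t\|_p$ for $t\ge1$. Likewise
\[
\|x_t\|_{pq}^q\le\|b_{t+1}\|_p\le\sum_{l\le t}\mu^{t-l}\|x_l\|_{pq}^q\le\frac{2^q}{1-\mu}\|y_t\|_{pq}^q .
\]

(ii) With $h=\|x_t\|_\infty$, we have $\|x_t\|_{2q}^{2q}\le Jh^{2q}+4(\vartheta h)^{2q-2}$. By (i), $\|y_{t+1}\|_\infty\asymp h^q/\|x_t\|_{2q}^q$ and $h\asymp\|y_t\|_\infty$.

(iii) Fix $j\ne j_*$ and write $\rho_t=\rho_{t,j}$. The ratio $|b_{t+1,j}|/\|b_{t+1}\|_\infty$ is a convex combination of $|b_{t,j}|/\|b_t\|_\infty\le\rho_t$ and $\rho_t^q$. By (i), the weight on $\rho_t^q$ is at least a constant. In turn, $\rho_{t+1}$ is a convex combination of $\rho_t$ and this ratio, with weight at least $\eta/2$ on the latter. Therefore $\rho_{t+1}\le\rho_t-c\rho_t(1-\rho_t)$ for some $c\in(0,1)$.

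The odds $\rho_t/(1-\rho_t)$ thus shrink by a factor $1-c/2$ at each step, and $\rho_{t+l}\le\tau^{-1}(1-c/2)^l\rho_t$. Now use $|y_{t+l,j}|\le\rho_{t+l,j}$ and $(\sum_j\rho_{t,j}^2)^{1/2}\le C/\|y_t\|_\infty$. This proves the claim for the unit vector $y_{t+l}$. The claim for $x_{t+l}$ follows by summing its recursion, after decreasing $c$.
\end{proof}

\subsection{The initialization}

We prove Theorem~\ref{thm:main} in an asymptotic form. We will find a constant $C_0$ such that, along any sequence of parameters with
\[
\log(2r/\delta)=o(L),\qquad L:=\log m,
\]
the conclusions eventually hold with $C_0$ in place of $C$. This suffices. If no $C\ge C_0$ worked, counterexamples with $C\to\infty$ would form such a sequence. From now on $r$ and $1/\delta$ are $m^{o(1)}$, and $\nu\le m^{-C_0}$.

Let $\zeta\in(0,1/5]$ be a constant, to be fixed in Section~\ref{sec:track}. We assume the following for all rows.
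\begin{enumerate}
\item[(G1)] $\|G^i\|\le2\sqrt m$ and $(2-\zeta/2)L\le\max_jG_{ij}^2\le3L$. At most $m^\zeta$ entries of a row have $G_{ij}^2\ge(2-\zeta)L$.
\item[(G2)] The sets $\mathcal S_i=\{j:G_{ij}^2\ge1.5L\}$ are disjoint. In particular the winners are distinct.
\item[(G3)] Each row has gap $\tau\ge m^{-o(1)}$.
\item[(G4)] $\|G^i\|_p/\|G^l\|_p=1+o(1)$, uniformly in $i,l,p$.
\end{enumerate}
Gaussian tail bounds and Markov's inequality show that (G1) fails with probability $m^{-\Omega(1)}$. Condition (G2) fails with probability at most $4r^2m^{-1/2}$.

For (G3), condition on the second largest magnitude $z$ in a row. The largest is then a half-normal variable conditioned to exceed $z$. The half-normal hazard rate at $z'$ is at most $z'+1$. So $\Pr(\tau\le\tau_0)\le C\tau_0\E(z+1)^2\le C\tau_0L$ for $\tau_0\le1/2$. Take $\tau_0=c\delta/(rL)$, so that (G3) fails with probability at most $\delta/3$.

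For (G4), each $\|\cdot\|_p$ is $1$-Lipschitz. By Gaussian concentration, except with probability $\delta/3$, all the norms with $p\le L^2$ are within $\sqrt{2\log(6rL^2/\delta)}=o(\sqrt L)$ of their means. They are at least $\sqrt L$ by (G1). Norms with larger $p$ agree with the one at $\lfloor L^2\rfloor$ up to a factor $1+o(1)$.

We will discard two more events of probability $m^{-\Omega(1)}$. Both depend only on $G$ and the fixed parameters, and not on $D$ or $N_t$. The total failure probability is eventually below $\delta$.

\subsection{Dense rows stay orthogonal by cancellation}\label{sec:dense}

Let $\bar x_t,\bar b_t,\bar y_t$ be the polynomials that solve \eqref{eq:single} from $\bar x_0(z)=\theta z$, with the Gaussian $L^2$ norm as normalization. They are odd, with nonnegative coefficients and degree $Q_t=q^t$. Put $\beta_t=\|\bar b_t\|_{L^2}$. For $t\ge2$ we have $\beta_t\ge\|\bar x_{t-1}\|_{L^2}^q\ge\eta^q$.

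\begin{lemma}\label{lem:poly}
Let $t\ge1$ and $Q=Q_t$. Then $\|\bar y_t\|_{L^4}\le C2^{Q/2}$, and $\bar x_t(z)\le(5z/\sqrt Q)^Q$ for $z\ge\sqrt Q$. For a constant $K_0$,
\begin{equation}\label{eq:steep}
\bar x_t(z)/\bar x_t(z')\le(z/z')^{Q/2}\qquad\text{whenever }K_0\sqrt Q\le z\le z'.
\end{equation}
\end{lemma}

\begin{proof}
Expand $\bar x_t$ or $\bar y_t$ in the unit-norm odd monomials $z^l/\sqrt{(2l-1)!!}$. These have positive inner products and the polynomial has norm at most one, so every coefficient lies in $[0,1]$. By Stirling's formula, the $l$-th monomial has $L^{2p}$ norm $O(p^{l/2})$ for $p\in\{2,q\}$. Summing gives the $L^4$ bound and $\|\bar x_t\|_{L^{2q}}\le Cq^{Q/2}$. The latter implies $\beta_t\le Cq^{Q_t/2}$. Since $(2l-1)!!\ge l!$,
\[
\bar x_t(z)\le(z/\sqrt Q)^Q\sum_{1\le l\le Q}\sqrt{Q^l/l!}\le(z/\sqrt Q)^QQe^{Q/2}\le(5z/\sqrt Q)^Q .
\]

Let $\ell_t$ be the leading coefficient of $\bar x_t$. Then $\ell_1$ is a positive constant, and $\ell_t=\eta\ell_{t-1}^q/\beta_t$. Hence
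\[
\frac{\log\ell_t}{Q_t}\ge\frac{\log\ell_{t-1}}{Q_{t-1}}-\frac12\log q-\frac C{Q_t}.
\]
Summing gives $\bar x_t(z)\ge(c_1z/\sqrt Q)^Q$ for a constant $c_1\in(0,1)$. Finally, $\log\bar x_t(z)$ is convex in $\log z$. With $K_0=(5/c_1)^2$, its secant slope between $\sqrt Q$ and $K_0\sqrt Q$ is at least $Q/2$. This proves \eqref{eq:steep}.
\end{proof}

Fix $c_0\le\min(1/50,K_0^{-2})$ so small that $(5\sqrt{3L/Q})^Q\le m^{1/4}$ for all $Q\le c_0L$. Let $t_0$ be the last time with $Q_t\le c_0L$. Then $t_0=O(\log L)$ and $Q_{t_0}\ge c_0L/q$.

\begin{lemma}\label{lem:dense}
Let $C_0$ be large enough. Outside an event of probability $m^{-\Omega(1)}$, the following hold for $1\le t\le t_0$.
\begin{enumerate}
\item[(i)] Distinct rows of $B_t$ have cosine at most $2m^{-1/3}$ in absolute value.
\item[(ii)] Uniformly, $x^i_{t,j}=(1+o(1))\bar x_t(G_{ij})/\sqrt m$ and $y^i_{t,j}=(1+o(1))\bar y_t(G_{ij})/\sqrt m$.
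\end{enumerate}
\end{lemma}

A direct error bound would lose a power of $r$ at each step, which is too much over $t_0$ steps. We use sign symmetry to avoid this loss.

\begin{proof}
\emph{One neuron.} For $g\in\R^r$ and $r\times r$ matrices $\mathbf E=(E_1,E_2,\dots)$, define
\[
z_0=\theta g,\quad p_0=0,\qquad p_t=\mu p_{t-1}+z_{t-1}^{\circ q},\qquad z_t=(1-\eta)z_{t-1}+\eta(I+E_t)p_t/\beta_t .
\]
The matrix $F_t(g;\mathbf E)=p_tp_t^\top/\beta_t^2$ is a polynomial in $E_1,\dots,E_{t-1}$. For standard Gaussian $g$, $\E F_t(g;0)=I$.

Allow complex $E_s$ with absolute row sums at most one, and let $h=\|g\|_\infty$. Define $\lambda_0=1$ and $\lambda_t=2\lambda_{t-1}^q$, so that $\lambda_t\le2^{Q_t/2}$. Induction gives $\|z_t\|_\infty\le\lambda_t\bar x_t(h)$ and $\|p_t\|_\infty\le\lambda_{t-1}^q\bar b_t(h)$. Thus
\[
|F_t|_{\max}\le H_t(g):=2^{Q_t}\sum_i\bar y_t(g_i)^2,\qquad \E H_t=r2^{Q_t},\qquad\|H_t\|_{L^2}\le Cr4^{Q_t}.
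\]
By Cauchy's estimates, every first partial derivative of $F_t$ at $\mathbf E=0$ is bounded entrywise by $H_t$. If all entries of $\mathbf E$ are at most $\psi\le1/(2r)$, the remainder after the linear term is at most $2(r\psi)^2H_t$.

\emph{Cancellation.} Consider the mean of $\partial(F_t)_{il}/\partial(E_s)_{i'l'}$ at $\mathbf E=0$. Only coordinate $i'$ responds to this entry, so the derivative vanishes unless $i'\in\{i,l\}$. For a diagonal sign matrix $\Sigma$ we have $F_t(\Sigma g;\Sigma\mathbf E\Sigma)=\Sigma F_t(g;\mathbf E)\Sigma$. So the mean vanishes unless $(i',l')$ is $(i,l)$ or $(l,i)$. In those cases only $g_i$ and $g_l$ are involved, and the bound above with two rows shows that the mean is at most $2\cdot2^{Q_t}$ in absolute value. The mean linear term is therefore at most $4t2^{Q_t}\psi\le4^{Q_t}\psi$, with no factor of $r$.

\emph{Concentration.} Average over the columns $g_j$ of $G$. By Chebyshev's inequality, the entries of $F_t(\cdot\,;0)$, their first partial derivatives and $H_t$ all have averages within $4^{Q_t}m^{-0.45}$ of their means. There are $m^{o(1)}$ such averages, so the failure probability is $m^{-0.1+o(1)}$. Consequently, for all $\mathbf E$ with entries at most $\psi\le m^{-1/3}$ simultaneously,
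\begin{equation}\label{eq:gram}
\Big|\frac1m\sum_jF_t(g_j;\mathbf E)-I\Big|_{\max}\le4^{Q_t}\big(\psi+\tfrac12m^{-0.4}\big).
\end{equation}

\emph{Additive errors.} Keep $\mathbf E$ fixed and add errors of size at most $\sqrt m\,\nu$ to the entries of each $z_t$, $t\ge1$. By (G1) and Lemma~\ref{lem:poly}, the unperturbed entries are at most $A_t=(10\sqrt{3L/Q_t})^{Q_t}$. While the accumulated error is at most one, step $t$ multiplies it by at most $CA_{t-1}^q$. The product of these factors is $m^{O(1)}$, since $\sum_{t\le t_0}\log A_t\le C\sum_{t\le t_0}\sqrt{Q_tL}=O(L)$. For large $C_0$ the errors therefore change the left side of \eqref{eq:gram} by at most $1/m$.

\emph{Induction.} Put $\tilde B_t=m^{(q-1)/2}B_t/\beta_t$. Suppose that $\ort{DB_s}=(I+E_s)\tilde B_s$ for $s<t$, with $|E_s|_{\max}\le\psi_{t-1}\le m^{-1/3}$ and $\psi_0=0$. Then the columns of $\sqrt mX_s$ follow the perturbed one-neuron recursion. Hence
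\[
|\tilde B_t\tilde B_t^\top-I|_{\max}\le4^{Q_t}(\psi_{t-1}+m^{-0.4}).
\]
Lemma~\ref{lem:rows} supplies $E_t$, and we may take $\psi_t+m^{-0.4}=6^{Q_t}(\psi_{t-1}+m^{-0.4})$. Since $\sum_{t\le t_0}Q_t\le1.5c_0L$, both $\psi_t$ and the last display stay below $m^{-1/3}$. This closes the induction and proves (i).

The $r$ single-feature recursions have the same form, with diagonal $E_t$ given by $1+(E_t)_{ii}=\|\tilde B_t^i\|^{-1}$. The same induction bounds these entries by $m^{-1/3}$. All terms in a given coordinate have the same sign, so the relative error is $O(Q_tm^{-1/3})$. This proves (ii).
\end{proof}

\subsection{Sparse rows occupy different neurons}

We need three properties of the single-feature solutions. Define
\[
R_t=\max_{i,l}\sup_p\|y_t^l\|_p/\|y_t^i\|_p .
\]

\begin{lemma}\label{lem:sparse}
There are a constant $c_2\in(0,1/6]$, independent of $\zeta$, and a time $t_1=t_0+O_\zeta(1)$ such that:
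\begin{enumerate}
\item[(i)] for all $t$, the part of $x_t^i$ outside $\mathcal S_i$ has $\ell_{2q}$ norm at most $m^{-c_2}$;
\item[(ii)] for $t\ge t_1$, $\|y_t^i\|_\infty\ge m^{-\zeta}$, and hence $R_t\le m^\zeta$;
\item[(iii)] for $1\le t\le t_1$, $R_t=m^{o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $t\le t_0$ all entries are at most $2m^{-1/4}$, by Lemmas~\ref{lem:poly} and~\ref{lem:dense}(ii). For $t\ge t_0$ and $j\notin\mathcal S_i$, monotonicity, \eqref{eq:steep} and (G1) give
\[
|x^i_{t,j}|\le2\rho_{t,j}\le2\rho_{t_0,j}\le3(1.5/1.9)^{Q_{t_0}/4}.
\]
This is at most a fixed negative power of $m$. Interpolate with $\|x_t^i\|\le2$.

(ii) In the same way, if $G_{ij}^2<(2-\zeta)L$ and $t\ge t_0$, then
\[
\rho_{t,j}\le2\Big(\frac{2-\zeta}{2-\zeta/2}\Big)^{Q_{t_0}/4}\le m^{-b}
\]
for a constant $b=b(\zeta)>0$. By (G1) and Lemma~\ref{lem:single}(ii), $\|y_{t+1}^i\|_\infty\ge c\min(m^{-\zeta/2},m^b\|y_t^i\|_\infty)$. Since $\|y^i_{t_0}\|_\infty\ge m^{-1/2}$, we can take $t_1=t_0+\lceil1/b\rceil$.

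(iii) For $t\le t_0$, write $\bar y_t(z)=\sum_l\kappa_lz^l$. The norm $\|\bar y_t(G^i)\|_p$ is within a factor $Q_t$ of $\max_l\kappa_l\|G^i\|_{lp}^l$. By (G4), this maximum varies with $i$ by a factor at most $(1+o(1))^{Q_t}=m^{o(1)}$. For the remaining $O_\zeta(1)$ steps, Lemma~\ref{lem:single}(i) gives $R_{t+1}\le CR_t^{2q}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:track}

We measure errors in all the norms at once:
\[
\Delta_t=\max_{s\le t}\max_i\sup_p\frac{\|X_s^i-x_s^i\|_p}{\|y_s^i\|_p},\qquad\Delta_0=0 .
\]
Let $Y_t$ be $B_t$ with its rows normalized, and put $\chi_t=|Y_tY_t^\top-I|_{\max}$.

Suppose that $\Delta_{t-1}$ is below a small constant. H\"older's inequality gives
$\|(X_s^i)^{\circ q}-(x_s^i)^{\circ q}\|_p\le C\Delta_{t-1}\|y_s^i\|_{pq}^q$ for $s<t$. Sum over $s$ and use Lemma~\ref{lem:single}, noting that $B_1^i=b_1^i$. We get
\begin{equation}\label{eq:buffer}
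\|B_t^i-b_t^i\|_p\le C\Delta_{t-1}\|b_t^i\|_p,\qquad\|Y_t^i-y_t^i\|_p\le C\Delta_{t-1}\|y_t^i\|_p .
\end{equation}
If also $\chi_t\le1/(8r)$, apply Lemma~\ref{lem:rows} with the row norms of $B_t$ absorbed into $D$. Row $i$ of $\ort{DB_t}-Y_t$ then has $\ell_p$ norm at most $4rR_t\chi_t\|y_t^i\|_p$. Since $\|y_t^i\|_p\ge m^{-1/2}$,
\begin{equation}\label{eq:error}
\Delta_t\le C_1\Delta_{t-1}+4rR_t\chi_t+\sqrt m\,\nu ,
\end{equation}
where $C_1\ge2$ does not depend on $\zeta$.

By Lemmas~\ref{lem:single}(iii) and~\ref{lem:sparse}(ii) and (G3), there is a constant $C_2$, also independent of $\zeta$, such that
\begin{equation}\label{eq:ideal}
\|x_t^i-s_ie_{j_i}\|,\ \|y_t^i-s_ie_{j_i}\|\le m^{-\zeta}\qquad\text{for }t\ge t_2:=t_1+\lceil C_2\zeta L\rceil .
\end{equation}
Now fix $\zeta\le c_2/4$ with $C_2\zeta\log C_1\le c_2/2$. We proceed in four stages. In the first three, the bounds obtained also verify the hypotheses of \eqref{eq:error} by induction.

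\paragraph{Stage 1: $t\le t_0$.}
Here $\chi_t\le2m^{-1/3}$ by Lemma~\ref{lem:dense}. The factors $r$, $R_t$ and $C_1^{t_0}$ are $m^{o(1)}$. So $\Delta_{t_0}\le m^{-1/3+o(1)}$.

\paragraph{Stage 2: $t_0<t\le t_1$.}
The unit vectors $y_t^i$ are independent across $i$, and their law is invariant under signed permutations. Hence $\E\langle y_t^i,y_t^l\rangle^2=1/m$ for $i\ne l$. Outside an event of probability $m^{-1/3+o(1)}$, all these inner products are at most $m^{-1/3}$ in absolute value. By \eqref{eq:buffer}, $\chi_t\le m^{-1/3}+C\Delta_{t-1}$. Each step now costs a factor $m^{o(1)}$, and there are only $O(1)$ steps. So $\Delta_{t_1}\le m^{-1/3+o(1)}\le m^{-2c_2+o(1)}$.

\paragraph{Stage 3: $t_1<t\le t_2$.}
Assume that $\Delta_{t-1}\le m^{-c_2}$. By Lemma~\ref{lem:sparse}(i), the part of $B_t^i$ outside $\mathcal S_i$ has norm at most $Cm^{-qc_2}$. By \eqref{eq:buffer} and Lemmas~\ref{lem:single}(i) and~\ref{lem:sparse}(ii), $\|B_t^i\|\ge cm^{-q\zeta}$. The sets $\mathcal S_i$ are disjoint, so
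\[
\chi_t\le Cm^{-q(c_2-\zeta)}\le Cm^{-9c_2/4},\qquad4rR_t\chi_t\le m^{-2c_2+o(1)} .
\]
Iterating \eqref{eq:error} gives $\Delta_t\le C_1^{t_2-t_1}m^{-2c_2+o(1)}\le m^{-3c_2/2+o(1)}$. This is below $m^{-c_2}$, which closes the induction.

\paragraph{Stage 4: $t>t_2$.}
Let $d_t=\max_i\|X_t^i-s_ie_{j_i}\|$. Let $\omega_t$ be the largest norm of a row $B_t^i$ with entry $j_i$ removed. By \eqref{eq:buffer} and \eqref{eq:ideal}, $d_{t_2}$ and $\omega_{t_2}$ are $O(m^{-\zeta})$, and $s_i(B_{t_2})_{ij_i}>0$.

While $d_{t-1}$ and $\omega_{t-1}$ stay below $m^{-\zeta/2}$, we have $s_i(B_t)_{ij_i}\ge2^{-q}$. So $\|Y_t^i-s_ie_{j_i}\|$ and $\chi_t$ are $O(\omega_t)$. With Lemma~\ref{lem:rows}, this gives
\begin{equation}\label{eq:local}
\omega_t\le\mu\omega_{t-1}+d_{t-1}^q,\qquad d_t\le(1-\eta)d_{t-1}+C_3r\omega_t+\nu .
\end{equation}
Choose $\lambda$ with $\max(1-\eta,\mu)<\lambda<1$, and $C_4\ge1$ with $(C_3+C_4)\mu\le\lambda C_4$. Put $V_t=d_t+C_4r\omega_t$. Since $rd_{t-1}^{q-1}=o(1)$, we get $V_t\le\lambda V_{t-1}+\nu$. Thus $V_t\le m^{-\zeta/2}$ for all $t\ge t_2$, and $d_t\le\lambda^{t-t_2}+\nu/(1-\lambda)$.

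\paragraph{Conclusion.}
Part (a) follows from $\Delta_{t_2}\le m^{-c_2}$ up to time $t_2$, and from \eqref{eq:ideal} and the bound on $V_t$ after it. Part (b) follows because $t_2=O(L)$ and $d_t\le4$ always. If $\eta=1$ and $\mu=0$, then \eqref{eq:local} gives $d_t\le2\max(d_{t-1}^2,\nu)$. So $d_{t_2+l}\le\max(\frac122^{-2^l},2\nu)$, which is (c). For (d), in every stage $\chi_t\le1/(8r)$ and $\|B_t^i\|\ge c\theta^qm^{-q/2}$. \qed

\section{A schedule of repeated spikes}\label{sec:spike}

A spike overwrites the current weights. Up to scale, it is a step of \eqref{eq:align} with $\eta=1$ and $\mu=0$. Repeated spikes therefore reach the doubly exponential accuracy of Theorem~\ref{thm:main}(c), which is enough for annealing.

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Work on three events: that of Theorem~\ref{thm:main} with $(\eta,\mu)=(1,0)$ and failure probability $\delta/3$, that of Proposition~\ref{prop:anneal}, and $\|W_0\|_F\le\alpha m$. The last fails with probability at most $1/m$. For large $C$, all three hold with probability at least $1-\delta$.

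Put $\eta_0=\alpha$, $X_t=U^\top W_t/\eta_t$ and $O_t=(W_t-W_{t-1})/\eta_t$. Let $\alpha\to0$ with the other parameters fixed. For $1\le t\le S$, uniformly on these events, $W_{t-1}/\eta_{t-1}$ stays bounded, while $\eta_{t-1}\to0$ and $\eta_{t-1}/\eta_t\to0$. Hence
\[
X_t=U^\top O_t+o(1),\qquad-\eta_{t-1}^{-q}\nabla\mathcal L(W_{t-1})=UDX_{t-1}^{\circ q}+o(1).
\]
The second relation gives $\langle DX_{t-1}^{\circ q},U^\top O_t\rangle\ge\|DX_{t-1}^{\circ q}\|_*-o(1)$. By induction on $t$, Theorem~\ref{thm:main}(d) and Lemma~\ref{lem:polar} show that $X_t$ obeys \eqref{eq:align} with $N_t=o(1)$.

For large $C$, Theorem~\ref{thm:main}(c) applies at time $S$ with some $l\ge\frac C2\log(m/\eps)$. So for small $\alpha$, row $i$ of $U^\top O_S$ is within $d=2\cdot2^{-2^l}$ of $s_ie_{j_i}$.

We claim that $O_S$ is within $O(\sqrt{rd})$ of an aligned matrix $O$. For $n=r$ this is immediate. For $n\ge m$, the columns of $O_S$ are orthonormal. Column $j_i$ is within $\sqrt{2d}$ of $s_iu_i$, and we replace it by $s_iu_i$. The block $J$ of remaining columns has $\|U^\top J\|_F\le\sqrt r\,d$, and we replace it by the polar factor of $(I-UU^\top)J$. This moves it by at most $2\sqrt r\,d$.

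Thus $\|W_S-\gamma O\|_F=O(\sqrt{rd})$ for small $\alpha$. Since $K=O(\log(m/\eps))$, this is below $e^{-C'K(K+\log m)}$ when $C$ is large. Proposition~\ref{prop:anneal} finishes the proof.
\end{proof}

\paragraph{Limitations.}
We assume orthonormal features, positive strengths and a common even order $k\ge4$. The width exponent is not explicit, and it depends on $k$, $\eta$ and $\mu$. In Theorem~\ref{thm:net}, the dimension and the weakest strength do not affect the width or the step count, but they do affect the weight scale, the batch size and the number of Newton--Schulz iterations. That theorem recovers features with a frozen readout, and it does not control the losing neurons outside the span of the features. Theorem~\ref{thm:tensor} uses exact gradients and a very small initialization, and it leaves open the range $r<n<m$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
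\item A.~Anandkumar, R.~Ge, D.~Hsu, S.~Kakade and M.~Telgarsky (2014). Tensor decompositions for learning latent variable models. \emph{JMLR} 15.
\item R.~Ge, Y.~Ren, X.~Wang and M.~Zhou (2021). Understanding deflation process in over-parametrized tensor decomposition. \emph{NeurIPS}.
\item A.~Hyv\"arinen (1999). Fast and robust fixed-point algorithms for independent component analysis. \emph{IEEE Trans.\ Neural Networks} 10.
\item D.~Jin (2026). Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431.
\item K.~Jordan et al.\ (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
\item C.~Kang, J.~Yun, B.~Shin, Y.~Cho and C.~Yun (2026). Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization. arXiv:2602.06385.
\item J.~Kim, E.~Nichani, D.~Wu, A.~Bietti and J.~D.~Lee (2026). Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554.
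\item B.~Li, K.~Wang, H.~Zhong, P.~Lu and L.~Wang (2026). Muon in associative memory learning: Training dynamics and scaling laws. arXiv:2602.05725.
\item R.-C.~Li (1997). Relative perturbation bounds for the unitary polar factor. \emph{BIT} 37.
\item J.~Ma, Y.~Huang, Y.~Chi and Y.~Chen (2026). Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.
\item S.~Mei, A.~Montanari and P.-M.~Nguyen (2018). A mean field view of the landscape of two-layer neural networks. \emph{PNAS} 115.
\item K.~Oko, Y.~Song, T.~Suzuki and D.~Wu (2024). Learning sum of diverse features: Computational hardness and efficient gradient-based training for ridge combinations. \emph{COLT}.
\item Y.~Ren, E.~Nichani, D.~Wu and J.~D.~Lee (2025). Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.
\item M.~Rhee, J.~Simon and D.~Karkada (2026). Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509.
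\item A.~Roy and S.~Chakraborty (2026). Training-loss guarantees for Muon with finite-step Newton--Schulz orthogonalization. arXiv:2610.03306.
\item V.~Sharan and G.~Valiant (2017). Orthogonalized ALS: A theoretically principled tensor decomposition algorithm for practical use. \emph{ICML}.
\item P.-A.~Wang and C.-J.~Lu (2017). Tensor decomposition via simultaneous power iteration. \emph{ICML}.
\item Y.~Zhai, Z.~Yang, Z.~Liao, J.~Wright and Y.~Ma (2020). Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. \emph{JMLR} 21.
\item M.~Zhou, W.~Xu, S.~S.~Du and M.~Fazel (2026). Learning orthogonal multi-index models beyond small initialization: Incremental learning, competitive dynamics and symmetry. arXiv:2609.10879.
\end{list}}

\appendix
\section{Smooth activations, minibatch noise and Newton--Schulz iteration}

We prove Theorem~\ref{thm:net} by showing that all three effects fit into the term $N_t$ of \eqref{eq:align}. Let $C_*$ be the constant of Theorem~\ref{thm:main}, which we apply with failure probability $\delta/3$. Exponents written $O(1)$ do not depend on $C$.

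\paragraph{Orthogonalization.}
The cubic iteration starts from $M/\|M\|_F$ and applies $s\mapsto s'=\frac32s-\frac12s^3$ to each singular value. This map preserves $[0,1]$, and
\[
1-s'=(1-s)^2(1+s/2)\le(1-s)^{3/2}.
\]
After $J\ge3\log(1/\alpha)$ iterations, $s(1-s_J)\le se^{-(3/2)^Js}\le(2/3)^J\le\alpha$. So the update direction $O_t$, whether exact or approximate, satisfies
\begin{equation}\label{eq:ns}
\|O_t\|_{\rm op}\le1,\qquad\langle M_t,O_t\rangle\ge\|M_t\|_*-\alpha m\|M_t\|_F .
\end{equation}
Except with probability $1/m\le\delta/3$, we have $\|W_0\|_F\le\alpha m$. Then $\|W_t\|_F\le\alpha m\le1$ for all $t$.

\paragraph{The gradient.}
Expand $\sigma'$ at zero to degree $q$. The target is orthogonal to polynomials of degree below $k$. So, after differentiating \eqref{eq:target}, we get for $\|w\|\le1$
\[
\E\big[f^*(\xi)\sigma'(w^\top\xi)\xi\big]=\frac{\sigma^{(k)}(0)}{q!}\sum_ia_i(u_i^\top w)^qu_i+O(\sqrt n\,\|w\|^k).
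\]
The corresponding term with $f_W$ in place of $f^*$ is $O(\sqrt n\,m\alpha^k)$, because $|v|=\alpha^k$. A single-sample gradient has second moment $O(v^2nm)$. Apply Chebyshev's inequality conditionally at each step. Except with probability $\delta/3$, all $T$ minibatch errors are at most $|v|\alpha^kP^{O(1)}\sqrt T$.

Divide by the positive constant $v\sigma^{(k)}(0)\alpha^q/q!$, which does not affect \eqref{eq:ns}, and sum with the momentum weights. For large $C$,
\[
M_t=UDB_t+\Xi_t,\qquad\|\Xi_t\|_*\le\alpha P^{O(1)}\sqrt T\le P^{-C/2}\qquad(t\le T).
\]
Here $B_t$ is built from the actual overlaps $X_s=U^\top W_s/\alpha$. With \eqref{eq:ns}, this gives
\[
\|DB_t\|_*-\langle DB_t,U^\top O_t\rangle\le3P^{-C/2}.
\]

\paragraph{Applying Theorem~\ref{thm:main}.}
Let $N_t=U^\top O_t-\ort{DB_t}$ and $\nu=\eps^2m^{-C_*-2}$. Suppose that $\|N_s\|_F\le\nu$ for $s<t$. The matrix $B_t$ depends only on these earlier errors, so Theorem~\ref{thm:main}(d) gives $s_{\min}(DB_t)\ge P^{-O(1)}$. Lemma~\ref{lem:polar} then gives $\|N_t\|_F\le\nu$ for large $C$. By induction this holds for all $t\le T$.

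For large $C$, Theorem~\ref{thm:main}(b) now gives $\|X_T^i-s_ie_{j_i}\|\le2\eps^2/m^2$. This proves the claim about the losing neurons. For a winner, \eqref{eq:muon} and \eqref{eq:ns} give $\|w_{j_i}/\alpha\|\le1+(1-\eta)^Tm\le1+\eps^2/m^2$. Therefore
\[
\|w_{j_i}/\alpha-s_iu_i\|^2=\|w_{j_i}/\alpha\|^2+1-2s_i(X_T)_{ij_i}\le7\eps^2/m^2\le\eps^2 .
\]
This proves Theorem~\ref{thm:net}. \qed

\end{document}
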